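# The gap between the exponential transformation and the convex envelope of a posynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential transformation (ET) is a standard convex underestimator for posynomials. In this paper, it is compared with the convex envelope for arbitrary real powers and bounded positive variables, continuous or discrete, with one logarithmic variable per original variable shared by all terms. Let $A$ be the matrix of powers, scaled by the logarithmic widths of the domains, and let $\Delta$ be its largest normalized subdeterminant. Let $\Gamma$ be the largest ratio of the envelope to the ET, over all coefficients and points. For $J$ terms, it is shown that $\ln\Gamma\le\ln(3J)\min\{\Delta^2,4\Delta\}$. If the powers lie in $[0,1]$, as in the multilinear case, then also $\ln\Gamma\ge\min\{\Delta^2,4\Delta\}/67$, and the logarithmic factor between these bounds cannot be removed. Furthermore, $\Gamma\le\exp(\gamma^2/8)$ always holds, where $\gamma$ is the factorization norm of $A$. Unless P = NP, no polynomial-time underestimator has a better guarantee in terms of $\gamma$.

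**Keywords:** posynomial functions; convex underestimators; convex envelope; exponential transformation; discrepancy; computational complexity

**AMS Subject Classification:** 90C26; 90C30; 11K38; 68Q17

## 1. Introduction

Posynomials are often relaxed by transforming one variable at a time. Lundell and Westerlund [16] compared such transformations with each other. They proved that the exponential transformation (ET) is never weaker than the negative power transformation (NPT), and observed that the positive power transformation (PPT) is sometimes stronger than the ET. Behind these comparisons lies a more basic question: how far is the ET from the convex envelope? The answer limits what any change of underestimation technique can gain.

The elementary error bound for the ET grows exponentially with the degree. It is shown here that the distance to the envelope is instead controlled by the subdeterminants of the matrix of powers. Throughout, the ET is taken with its logarithmic variables shared by all terms. Let $\Gamma$ be the worst ratio of the envelope to the ET for given powers and domains, and let $\Delta$ and $\gamma$ be the determinant bound and the factorization norm of the scaled power matrix. For $J$ terms with powers in $[0,1]$,

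$$\frac1{67}\min\{\Delta^2,4\Delta\}\le\ln\Gamma\le\ln(3J)\min\{\Delta^2,4\Delta\}.$$

This holds for every such matrix and every positive box. The upper bound is valid for all real powers. The lower bound extends to powers in $[0,\bar p]$, $\bar p\ge1$, with the loss of at most a factor $\bar p$. For all real powers, the bound $\Gamma\le\exp(\gamma^2/8)$ is also obtained. It involves no dimension, can be computed by semidefinite programming, and cannot be improved by any polynomial-time technique unless P = NP.

The ET and the two matrix parameters are defined in Section 2, and earlier bounds are reviewed in Section 3. The main theorem is proved in Section 4. Section 5 compares the ET with all term-by-term techniques and all polynomial-time techniques, and gives examples. Section 6 concludes the paper.

## 2. Transformation of posynomial functions

Consider the posynomial

$$f(x)=\sum_{j=1}^Jc_jx^{p_j},\qquad x^{p_j}=\prod_{i=1}^Ix_i^{p_{ji}},$$

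where $p_{ji}\in\mathbb R$, and the coefficients $c_j\ge0$ are not all zero. The variable $x_i$ belongs to a compact set $D_i\subset(0,\infty)$ with smallest element $\underline x_i$ and largest element $\overline x_i>\underline x_i$. Both continuous and integer variables are thus allowed. Write $D=\prod_iD_i$ and $B=\prod_i[\underline x_i,\overline x_i]$. All random vectors in this paper have finite support.

### 2.1 *The convex envelope and the ET*

The convex envelope is the largest convex function on $B$ that does not exceed $f$ on $D$. It is given by

$$f_{\rm env}(x)=\min\{\mathbb Ef(\xi):\ \xi\in D,\ \mathbb E\xi=x\}.$$

**DEFINITION 2.1 (ET)** *Let $K_i$ be the convex hull of $\{(s,\ln s):s\in D_i\}$. The ET underestimator of $f$ on $B$ is*

$$f_{\rm E}(x)=\min\Big\{\sum_jc_je^{p_j\cdot X}:\ (x_i,X_i)\in K_i,\ i=1,\dots,I\Big\}.\tag{1}$$

This function is convex and does not exceed $f$ on $D$, so $f_{\rm E}\le f_{\rm env}$. For a continuous variable, the constraint in (1) reads $\hat X_i\le X_i\le\ln x_i$, where

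$$\hat X_i=\ln\underline x_i+\lambda_i\ln\frac{\overline x_i}{\underline x_i},\qquad\lambda_i=\frac{x_i-\underline x_i}{\overline x_i-\underline x_i}.\tag{2}$$

Suppose that the variables are continuous. If each of them has powers of one sign only, $f_{\rm E}$ is exactly the one-step ET of [16, Definition 2.6]. Otherwise it is at least as tight, because all terms share the same $X_i$.

**DEFINITION 2.2** *For given powers and domains, the gap of the ET is*

$$\Gamma=\sup_{c}\ \sup_{x\in B}\frac{f_{\rm env}(x)}{f_{\rm E}(x)}.$$

### 2.2 *Two parameters of the power matrix*

Let $A$ be the $J\times I$ matrix with entries $a_{ji}=p_{ji}\ln(\overline x_i/\underline x_i)$. Its rows are denoted by $a_j$ and its rank by $r$.

**DEFINITION 2.3** *The determinant bound and the factorization norm of $A$ are*

$$\Delta=\max_k\ \max_{A'}|\det A'|^{1/k},\qquad\gamma=\min\Big\{\max_j\|u_j\|\max_i\|v_i\|:\ a_{ji}=u_j\cdot v_i\Big\},$$

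*where $A'$ ranges over the $k\times k$ submatrices of $A$, and $u_j,v_i$ are vectors in a Euclidean space.*

The number $\gamma$, usually written $\gamma_2(A)$, is the value of a semidefinite program. It is at most the largest Euclidean norm of a row, and at most the largest Euclidean norm of a column. Moreover, $\Delta\le\gamma\le C\ln(2+r)\,\Delta$ with an absolute constant $C$ [19, Theorem 3.1]. Multiplying the columns by numbers in $[0,1]$ increases none of $\Delta$, $\gamma$ and $r$.

### 2.3 *An illustrative example*

*Example 2.4* Sharing the variables $X_i$ matters when both signs occur. Let

$$f(x)=2^{-I/2}\prod_ix_i+(3/2)^I\prod_ix_i^{-1},\qquad x\in[1,2]^I.$$

Transforming only the positive powers gives the value $2$ at the centre of the box. By the arithmetic–geometric mean inequality, however, $f\ge2(9/8)^{I/4}$ everywhere. That relaxation is therefore exponentially weaker than the envelope. Here $\gamma=\ln2$, and Theorem 4.7 will show that $f_{\rm env}\le1.062f_{\rm E}$ for every $I$.

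## 3. Other error bounds and related techniques

The error in one variable is described by

$$\psi(h,y)=\ln(1-y+ye^h)-hy,\qquad h\in\mathbb R,\ y\in[0,1].$$

This function vanishes if $h=0$ or $y\in\{0,1\}$. It also satisfies $\partial_h\psi(0,y)=0$ and $0\le\partial_h^2\psi\le1/4$. Hence

$$|\partial_h\psi(h,y)|\le\frac{|h|}4,\qquad0\le\psi(h,y)\le\frac{h^2}8.\tag{3}$$

The maximum of $e^{\psi(h,y)}$ over $y$ is $S(e^{|h|})$, where

$$S(\rho)=\frac{(\rho-1)\rho^{1/(\rho-1)}}{e\ln\rho},\qquad S(1)=1,$$

is Specht's ratio, an increasing function of $\rho\ge1$. Since $\ln x_i-\hat X_i=\psi(\ln(\overline x_i/\underline x_i),\lambda_i)$, comparing the ET with $f$ itself gives the elementary bound

$$\Gamma\le\max_j\prod_{i:p_{ji}>0}S(\overline x_i/\underline x_i)^{p_{ji}}.\tag{4}$$

Logarithmic transformations of signomials are treated in [17], and other transformations in [9,14,16]. Exact envelopes of a product of many variables are available on special boxes [1,11,21], and errors of monomial convexification are estimated in [1]. Term-by-term relaxations of multilinear functions are studied in [6,15], where the measure is the distance between over- and underestimators. Arguments of Shapley–Folkman type [3,22] bound convexification gaps by the number of coupling constraints. None of these works estimates $\Gamma$ from both sides for a given power matrix.

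The tools used below come from discrepancy theory. The parameter $\Delta$, the rounding of binary digits and the volume method are due to Lovász, Spencer and Vesztergombi [13]. The Gram–Schmidt walk was introduced in [4], and its sharp exponential moment bound is due to Harshaw *et al.* [7]. Lemma 4.3 is that bound, with a proof included for completeness. The Cauchy–Binet estimate in Lemma 4.4 follows Matoušek [18] and Jiang and Reis [8], and Lemma 4.5 can, up to a constant, be deduced from [8,13].

The new ingredients are the reduction of the ET gap to a rounding problem, a maximum principle that bounds exponential moments by subdeterminants, and a one-sided volume estimate that gives the converse.

## 4. Theoretical comparison of the ET and the convex envelope

### 4.1 *Reduction to a rounding problem*

**DEFINITION 4.1** *For $F(\lambda)=\sum_jc_je^{a_j\cdot\lambda}$ on $[0,1]^I$, let*

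$$\check F(\lambda)=\min\{\mathbb EF(z):\ z\in\{0,1\}^I,\ \mathbb Ez=\lambda\}.$$

*The rounding constant $R(A)$ is the supremum of $\check F(\lambda)/F(\lambda)$ over all nonzero $c\ge0$ and all $\lambda\in[0,1]^I$.*

The function $\check F$ is convex and piecewise linear. It is the supremum of the affine functions that do not exceed $F$ at the vertices of the cube. Jensen's inequality gives $R(A)\ge1$.

The lower bounds use the following assumption, in which $\bar p\ge1$.

**(H)** Every variable that can take more than two values has all its powers in $[0,\bar p]$.

**LEMMA 4.2** *Let $\kappa\ge R(A\operatorname{diag}\theta)$ for all $\theta\in[0,1]^I$.*

(i) *If $(x_i,X_i)\in K_i$ for all $i$, there is a random $\xi\in D$ with*

$$\mathbb E\xi=x,\qquad\mathbb E\ln\xi=X,\qquad\mathbb Ef(\xi)\le\kappa\sum_jc_je^{p_j\cdot X}.$$

*In particular, $\Gamma\le\kappa$.*

(ii) *Under* (H), *$\Gamma\ge R(A/\bar p)^{\bar p}$, with equality if $\bar p=1$.*

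*Proof* (i) For each $i$, choose a finitely supported law on $D_i$ with mean $x_i$ and mean logarithm $X_i$. The laws on the same support with mean logarithm $X_i$ form a polytope whose vertices have at most two atoms. Write the chosen law as a mixture of these vertices, and draw one of them according to the mixture weights, independently for each $i$.

Given these draws, the required marginal laws can be written as

$$\ln\xi_i=X_i+\theta_i\ln(\overline x_i/\underline x_i)(z_i-\lambda_i),\qquad z_i\in\{0,1\},\quad\mathbb Ez_i=\lambda_i,$$

for some $\theta,\lambda\in[0,1]^I$. Thus $f(\xi)=F(z)$, where $F$ is as in Definition 4.1 for the matrix $A\operatorname{diag}\theta$, and $F(\lambda)=\sum_jc_je^{p_j\cdot X}$. Give $z$ the joint law that attains $\check F(\lambda)$. The conditional mean of $f(\xi)$ is then at most $\kappa F(\lambda)$. After averaging over the draws, each $\xi_i$ has the law chosen at the start.

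(ii) The number $\hat X_i$ in (2) is the smallest feasible value of $X_i$, and the only one if $D_i$ has two elements. Under (H), the minimum in (1) is therefore attained at $\hat X$.

Suppose first that $\bar p=1$. Then $f$ is concave in each variable with more than two values. Replacing these variables, one at a time, by random endpoints with the same conditional mean does not increase $\mathbb Ef$. With the coefficients $c_j\underline x^{p_j}$ in $F$, it follows that $f_{\rm env}(x)=\check F(\lambda)$ and $f_{\rm E}(x)=F(\lambda)$. Hence $\Gamma=R(A)$.

For general $\bar p$, take a posynomial $\tilde f$ with powers $p_j/\bar p$ and coefficients $\tilde c_j$, and a point $x$. Put

$$w_j=\tilde c_je^{p_j\cdot\hat X/\bar p}/\tilde f_{\rm E}(x),\qquad c_j=w_je^{-p_j\cdot\hat X}.$$

Then $f_{\rm E}(x)=\sum_jw_j=1$. Jensen's inequality, applied over both $j$ and $\xi$, gives $\mathbb Ef(\xi)\ge(\mathbb E\tilde f(\xi)/\tilde f_{\rm E}(x))^{\bar p}$. The claim follows from the first case. ■

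### 4.2 *Upper bounds on the rounding constant*

All the bounds are trivial for $A=0$, so $\Delta>0$ is assumed in the proofs. A coordinate is called fractional if it lies in $(0,1)$.

**LEMMA 4.3** *For every real matrix $A$, $\ln R(A)\le\gamma^2/8$.*

*Proof* Write $a_{ji}=u_j\cdot v_i$ with $\|v_i\|\le1$ and $\|u_j\|\le\gamma$. It suffices to construct a random vertex $z$ with mean $\lambda$ such that, for every $u$,

$$\mathbb E\exp\Big(u\cdot\sum_i(z_i-\lambda_i)v_i\Big)\le e^{\|u\|^2/8}.\tag{5}$$

Start from $\lambda^0=\lambda$. In step $t$, the pivot $k$ is the largest index of a fractional coordinate of $\lambda^{t-1}$. Let $\Pi_t$ be the orthogonal projection onto the span of the vectors $v_i$ of the other fractional coordinates, and let $\Pi_0$ be the identity. Choose $d$, supported on the fractional coordinates, with $d_k=1$ and $\sum_id_iv_i=v_k-\Pi_tv_k$.

The line through $\lambda^{t-1}$ in the direction $d$ meets the cube in a segment. Let $\lambda^t$ be a random endpoint of this segment, with mean $\lambda^{t-1}$. Each step makes another coordinate integral, so the walk stops at a vertex $z$ with mean $\lambda$. The ranges of the $\Pi_t$ decrease, and the $Q_t=\Pi_{t-1}-\Pi_t$ are therefore mutually orthogonal projections.

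A phase is a maximal run of steps with the same pivot. If step $t$ belongs to the phase that begins at step $s$, then $\Pi_{s-1}v_k=v_k$. Define

$$h_t=\sum_{\tau=s}^tQ_\tau u\cdot Q_\tau v_k,\qquad b_t=\sum_{\tau=s}^t\|Q_\tau u\|\,\|Q_\tau v_k\|,$$

with the convention $h_{s-1}=b_{s-1}=0$ within this phase. Both numbers are determined before $\lambda^t$ is drawn. The quantity $Y_t=u\cdot\sum_i(\lambda_i^t-\lambda_i)v_i$ satisfies $Y_t-Y_{t-1}=h_t(\lambda_k^t-\lambda_k^{t-1})$. Since $|h_{t-1}|\le b_{t-1}$ and $|h_t-h_{t-1}|\le b_t-b_{t-1}$, inequality (3) gives

$$\psi(h_t,y)-\psi(h_{t-1},y)\le(b_t^2-b_{t-1}^2)/8.\tag{6}$$

Let $W_t$ be $b_t^2$ plus the final values of $b^2$ in all earlier phases. By the Cauchy–Schwarz inequality, $W_t\le\sum_{\tau\le t}\|Q_\tau u\|^2\le\|u\|^2$. Put $M_0=1$ and

$$M_t=\exp\big(Y_t+\psi(h_t,\lambda_k^t)-W_t/8\big).$$

The function $e^{hy+\psi(h,y)}=1-y+ye^h$ is affine in $y$. The conditional mean of $M_t$ is thus $\exp(Y_{t-1}+\psi(h_t,\lambda_k^{t-1})-W_t/8)$, which is at most $M_{t-1}$ by (6). This also holds at the start of a phase, because $\psi$ vanishes when the previous pivot is integral. Hence $M_t$ is a supermartingale. At the last step $\psi=0$, and (5) follows. ■

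**LEMMA 4.4** *For every real matrix $A$, $\ln R(A)\le\beta\Delta^2$, where $\beta=\frac18+\ln(1+r)$.*

*Proof* The function $\Phi(\lambda)=4\sum_i\lambda_i(1-\lambda_i)$ is at most the number of fractional coordinates of $\lambda$. It will first be shown that $\check F\le U$, where

$$U=e^{\Delta^2/8}(1+\Phi)^{\Delta^2}F.$$

Let $L$ be affine with $L\le F$ at the vertices, and let $\lambda$ minimize $U-L$ over the cube. Suppose that $\lambda$ has $k\ge2$ fractional coordinates, forming the set $T$. Put

$$w_j=c_je^{a_j\cdot\lambda}/F(\lambda),\qquad H=A_T^{\top}\operatorname{diag}(w)A_T,$$

where $A_T$ consists of the columns in $T$. Since $\sum_jw_j=1$, the Cauchy–Binet formula bounds each principal minor of $H$ of order $k-1$ by

$$\Delta^{2(k-1)}\sum_{j_1<\dots<j_{k-1}}w_{j_1}\cdots w_{j_{k-1}}\le\frac{\Delta^{2(k-1)}}{(k-1)!}.$$

Let $0\le\mu_1\le\dots\le\mu_k$ be the eigenvalues of $H$. The sum of these $k$ minors is at least $\mu_2\cdots\mu_k\ge\mu_2^{k-1}$. Also $k^k\le4^{k-1}(k-1)!$, by induction from $(1+1/k)^{k+1}\le4$. Consequently $\mu_2\le4\Delta^2/k$.

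The span of the first two eigenvectors contains a unit vector $d$, regarded as supported on $T$, with $d\cdot\nabla\Phi(\lambda)=0$. For this vector, $\Phi(\lambda+sd)=\Phi(\lambda)-4s^2$, and

$$\frac1{U(\lambda)}\frac{\mathrm d^2}{\mathrm ds^2}U(\lambda+sd)\Big|_{s=0}=d^{\top}Hd-\frac{8\Delta^2}{1+\Phi(\lambda)}\le\frac{4\Delta^2}k-\frac{8\Delta^2}{1+k}<0.$$

This contradicts minimality, so $\lambda$ has at most one fractional coordinate. Rounding it and using (3) with $|a_{ji}|\le\Delta$ gives

$$L(\lambda)\le\check F(\lambda)\le e^{\Delta^2/8}F(\lambda)\le U(\lambda).$$

Thus $L\le U$ on the whole cube. Taking the supremum over $L$ proves $\check F\le U$.

Now let $\lambda$ be arbitrary. The function $F$ is constant on the polytope $\{\lambda'\in[0,1]^I:A\lambda'=A\lambda\}$. Its vertices have at most $r$ fractional coordinates, so $\check F\le e^{\Delta^2/8}(1+r)^{\Delta^2}F(\lambda)$ at each of them. By the convexity of $\check F$, the same bound holds at $\lambda$. ■

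Note that $\beta\le\ln(3J)$, because $r\le J$. For wide boxes, a bound linear in $\Delta$ is needed.

**LEMMA 4.5** *For every real matrix $A$, $\ln R(A)\le4\Delta\ln(3J)$.*

*Proof* Let $\lambda$ equal $1/2$ on an index set $T$ and zero elsewhere. The matrix with the $2J$ rows $\pm a_j/\Delta$ has determinant bound $1$ and rank $r$. Apply Lemma 4.4 to this matrix and to

$$F(z)=\sum_j2\cosh\big(a_j\cdot(z-\lambda)/\Delta\big).$$

This gives a vertex $z$, zero outside $T$, with $F(z)\le2Je^\beta\le(3J)^2$. The vector $\varepsilon_T=2(z-\lambda)$ has entries $\pm1$ on $T$ and zero elsewhere, and $\|A\varepsilon_T\|_\infty\le4\Delta\ln(3J)$.

Next, let $\lambda\in[0,1]^I$ have coordinates that are multiples of $2^{-n}$, and let $T$ index the odd multiples. Adding $\pm2^{-n}\varepsilon_T$, with a fair random sign, gives a point of the cube whose coordinates are multiples of $2^{-(n-1)}$. After $n$ such steps, a random vertex $z$ with mean $\lambda$ is reached, and $\|A(z-\lambda)\|_\infty\le4\Delta\ln(3J)$. The required bound on $\check F/F$ therefore holds at dyadic points, and by continuity everywhere. ■

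### 4.3 *A lower bound on the rounding constant*

An exponential moment penalizes large deviations in one direction only. The volume method must therefore be applied to an asymmetric body.

**LEMMA 4.6** *For every real matrix $A$, the number $g=\ln R(A)$ satisfies*

$$\Delta\le e\big(g+\sqrt{2\pi g}\big),\qquad g\ge\frac1{67}\min\{\Delta^2,4\Delta\}.$$

*Proof* Let $A'$ be a $k\times k$ submatrix with $|\det A'|=\Delta^k$. Set all other coordinates, and the coefficients of all other rows, to zero. For $\lambda\in(0,1)^k$, apply Definition 4.1 to $F(z)=\sum_{j=1}^ke^{y_j}$, where $y=A'(z-\lambda)$. This gives a random vertex $z$ with $\mathbb Ey=0$ and $\mathbb E\sum_je^{y_j}\le ke^g$.

With $\varphi(t)=e^t-1-t$, it follows that $\mathbb E\sum_j\varphi(y_j-g)\le kg$. For each $\lambda$ there is thus a vertex $z$ such that $A'(z-\lambda)$ belongs to

$$\Omega=\Big\{y\in\mathbb R^k:\ \sum_j\varphi(y_j-g)\le kg\Big\}.$$

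The sets $\Lambda_z=\{\lambda\in(0,1)^k:A'(z-\lambda)\in\Omega\}$ cover the open cube. The sets $z-\Lambda_z$ lie in different open orthants, so their union has volume at least one. Since $A'$ maps this union into $\Omega$, $\operatorname{vol}\Omega\ge\Delta^k$. In particular, $g>0$.

The function $\exp(k-\sum_j\varphi(y_j-g)/g)$ is at least one on $\Omega$. Integrating it over $\mathbb R^k$ gives

$$\Delta\le e\int_{\mathbb R}e^{-\varphi(t)/g}\,\mathrm dt.$$

For $t\ge0$ one has $\varphi(t)\ge t^2/2$ and $\varphi(-t)\ge t^2/(2+t)$. The latter is equivalent to $\tanh(t/2)\le t/2$. The set $\{\varphi\le s\}$ therefore lies in $[-s-\sqrt{2s},\sqrt{2s}]$, and

$$\int_{\mathbb R}e^{-\varphi(t)/g}\,\mathrm dt\le\int_0^\infty\frac{e^{-s/g}}g\big(s+2\sqrt{2s}\big)\,\mathrm ds=g+\sqrt{2\pi g}.$$

This proves the first inequality. If $g\le1/4$, it gives $\Delta^2\le e^2(\frac12+\sqrt{2\pi})^2g\le67g$. If $g\ge1/4$, it gives $4\Delta\le4e(1+\sqrt{8\pi})g\le67g$. ■

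### 4.4 *The main theorem*

**THEOREM 4.7** *For all real powers and all domains as in Section 2,*

$$\ln\Gamma\le\min\Big\{\frac{\gamma^2}8,\ \ \Big(\frac18+\ln(1+r)\Big)\Delta^2,\ \ 4\Delta\ln(3J)\Big\}.\tag{7}$$

*Under* (H),

$$\ln\Gamma\ge\frac1{67}\min\Big\{\frac{\Delta^2}{\bar p},\,4\Delta\Big\}.\tag{8}$$

*In particular, if all powers lie in $[0,1]$, or if all variables are two-valued, then*

$$\frac1{67}\min\{\Delta^2,4\Delta\}\le\ln\Gamma\le\ln(3J)\min\{\Delta^2,4\Delta\}.\tag{9}$$

*Proof* Apply Lemmas 4.3–4.5 to $A\operatorname{diag}\theta$, whose parameters do not exceed those of $A$. Lemma 4.2(i) then gives (7). Lemma 4.2(ii) and Lemma 4.6, applied to $A/\bar p$, give (8). The bounds (9) follow by taking $\bar p=1$. ■

*Remark 4.8* A continuous variable with no positive power is left untransformed by the ET. In Theorem 4.7, it may be deleted from $A$ and exempted from (H). Indeed, the minimum in (1) is attained with $X_i=\ln x_i$, so one can take $\xi_i=x_i$ and $\theta_i=0$ in Lemma 4.2(i). For the lower bound, the variable is fixed at $\underline x_i$.

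The upper bound also controls the lower bounds obtained for signomials. Let $\sigma=f-f^-+q$, where $f^-=\sum_kd_kx^{s_k}$ is a posynomial and $q$ is affine. Let $\hat E$ be the piecewise linear interpolant of the exponential function on a grid with step $h$, and define

$$\mathrm{LB}=\min\Big\{\sum_jc_je^{p_j\cdot X}-\sum_kd_k\hat E(s_k\cdot X)+q(x):\ (x_i,X_i)\in K_i\Big\}.$$

This is a convex mixed-integer problem with one piecewise linear function for each term of $f^-$. No grid is placed on the original variables.

**COROLLARY 4.9** *Let $\ln\kappa$ be the right-hand side of* (7) *for the full matrix $A$ of $f$. Then*

$$\min_D\big(f/\kappa-e^{h^2/8}f^-+q\big)\le\mathrm{LB}\le\min_D\sigma.$$

*Proof* By convexity and (3), $e^Y\le\hat E(Y)\le e^{h^2/8}e^Y$. The choice $X=\ln x$ proves the right inequality. For the left one, apply Lemma 4.2(i) to an optimal pair $(x,X)$. Then $\mathbb Eq(\xi)=q(x)$, and Jensen's inequality gives $\mathbb E\xi^{s_k}\ge e^{s_k\cdot X}$. The mean of $f/\kappa-e^{h^2/8}f^-+q$ at $\xi$ is thus at most LB. ■

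## 5. Comparisons with other underestimation techniques

### 5.1 *Term-by-term techniques*

A term-by-term underestimator is a sum of convex underestimators of the individual terms. The NPT and the PPT, with any admissible transformation powers, are of this kind. So is the sum of the exact envelopes of the terms.

**COROLLARY 5.1** *Let $\alpha=\max_{j,i}|a_{ji}|$. Every term-by-term underestimator of $f$ is at most $S(e^\alpha)f_{\rm E}$. Its worst-case gap to the envelope is therefore at least $\Gamma/S(e^\alpha)$.*

*Proof* For a matrix with one row, the polytope at the end of the proof of Lemma 4.4 has vertices with at most one fractional coordinate. Its rounding constant is therefore at most $S(e^\alpha)$, also after the columns are scaled by $\theta$. Let $X$ attain the minimum in (1). By Lemma 4.2(i), the envelope of term $j$ at $x$ is at most $S(e^\alpha)c_je^{p_j\cdot X}$. Summing over $j$ proves the claim. ■

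The advantage of the PPT observed in [16] is thus limited to a one-variable factor, however many variables the term contains.

### 5.2 *Polynomial-time techniques*

It remains to ask whether a technique that treats all terms together could have a better guarantee than $\exp(\gamma^2/8)$. The following form of the PCP theorem and the parallel repetition theorem [2,20] is used.

*Label cover.* For each $\delta>0$ there is a finite set $\Sigma$ for which the following problem is NP-hard. A bipartite multigraph is given, with a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labelling $l$ of the vertices satisfies $e$ if $\pi_e(l_u)=l_v$. The task is to distinguish instances in which some labelling satisfies all edges from those in which every labelling satisfies at most a fraction $\delta$ of them.

The next lemma turns this problem into linear equations. Decoding labels from a quadratic objective is an idea used for quadratic programming by Bellare and Rogaway [5].

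**LEMMA 5.2** *For each rational $\delta\in(0,1/3)$ there are constants $m$ and $C$ with the following property. Let a random vector $b\in\mathbb R^N$ be given by a list of values and rational probabilities. Suppose that its entries are nonnegative multiples of $1/m$ with sum one. It is NP-hard to distinguish between the cases*

(a) *some $w\in\{-1,1\}^N$ satisfies $b\cdot w=0$ for all values of $b$, and*

(b) *every $w\in[-1,1]^N$ satisfies $\mathbb E\sum_ib_iw_i^2\le3\delta+C\,\mathbb E|b\cdot w|$.*

*Proof* Take a label cover instance. Introduce a variable $w_{y,\chi}$ for every vertex $y$ and every function $\chi:\Sigma\to\{-1,1\}$. For an edge $e=(u,v)$, let $V_e$ be the linear span of the vectors

$$w_{u,\chi}=\chi(l),\qquad w_{v,\chi}=\chi(\pi_e(l)),\qquad l\in\Sigma,$$

in the variables of $u$ and $v$. The equations $w_{y,\chi}+w_{y,-\chi}=0$ hold on $V_e$. Complete them to a finite list of integer equations defining $V_e$. By adding multiples of the former equations to the others, all coefficients can be made nonnegative. Normalize each nontrivial equation to have coefficient sum one, and call the resulting list $\mathcal L_e$. There are only finitely many maps $\pi_e$, so the lists have a common denominator $m$ depending only on $\Sigma$.

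To draw $b$, choose an edge $e=(u,v)$ uniformly. With probability $\delta$, take a uniform member of $\mathcal L_e$. Otherwise take $(w_{v,\chi}+w_{v,-\chi})/2=0$ with a uniform $\chi$. If a labelling satisfies all edges, then $w_{y,\chi}=\chi(l_y)$ gives (a).

Suppose instead that every labelling satisfies at most a fraction $\delta$ of the edges. For $w\in[-1,1]^N$, define

$$\mu_y(l)=\operatorname{avg}_\chi w_{y,\chi}\chi(l),\qquad\nu_y=\frac{|\mu_y|}{\max\{1,\|\mu_y\|_1\}},\qquad t_e=\sum_l\nu_u(l)\nu_v(\pi_e(l)).$$

Label the vertices independently, giving $y$ the label $l$ with probability at least $\nu_y(l)$. Then $e$ is satisfied with probability at least $t_e$, so $\operatorname{avg}_et_e\le\delta$.

If the equations in $\mathcal L_e$ hold, then $w_{y,\chi}=\sum_l\mu_y(l)\chi(l)$ for $y=u,v$, and $\mu_v(l')=\sum_{\pi_e(l)=l'}\mu_u(l)$. Choosing $\chi$ as the signs of $\mu_y$ shows that $\|\mu_y\|_1\le1$. Therefore

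$$\operatorname{avg}_\chi w_{v,\chi}^2=\sum_{l'}\mu_v(l')^2=\sum_l\mu_u(l)\mu_v(\pi_e(l))\le t_e.$$

Both ends of this inequality are continuous in the variables of $u$ and $v$. By compactness, and since there are finitely many maps $\pi_e$, there is a constant $C_0$ depending only on $\Sigma$ and $\delta$ such that

$$\operatorname{avg}_\chi w_{v,\chi}^2\le t_e+\delta+C_0\operatorname{avg}_{b\in\mathcal L_e}|b\cdot w|$$

throughout the cube. Average over $e$. The branch of probability $\delta$ adds at most $\delta$ to $\mathbb E\sum_ib_iw_i^2$, so (b) holds with $C=C_0/\delta$. ■

**THEOREM 5.3** *Fix $\gamma_0>0$ and $0<\varepsilon<e^{\gamma_0^2/8}-1$. There are a degree $d$ and a rational $h\in(0,1/2]$ such that every multilinear posynomial of degree $d$ on $[1-h,1+h]^I$ has $\gamma\le\gamma_0$, and for these posynomials it is NP-hard to distinguish between*

$$f_{\rm env}(\mathbf1)=f_{\rm E}(\mathbf1)\qquad\text{and}\qquad f_{\rm env}(\mathbf1)\ge\big(e^{\gamma_0^2/8}-\varepsilon\big)f_{\rm E}(\mathbf1).$$

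*Hence, unless P = NP, there is no $\kappa<e^{\gamma_0^2/8}$ for which a polynomial-time algorithm returns a value in $[f_{\rm env}(x)/\kappa,f_{\rm env}(x)]$ on all instances with $\gamma\le\gamma_0$.*

*Proof* Put $\tau=\gamma_0^2/4$, and take an instance of Lemma 5.2 with a small $\delta$. Let $d$ be a large multiple of $2m$, and choose a rational $h$ with

$$\gamma_0-\frac1d\le\sqrt d\,\ln\frac{1+h}{1-h}\le\gamma_0.$$

The rows of $A$ then have norm at most $\gamma_0$, so $\gamma\le\gamma_0$. Also $dh^2\le\tau$, while $dh^2\to\tau$ and $dh\to\infty$ as $d\to\infty$.

For each $i\le N$, introduce $M\ge d$ variables $x_{i1},\dots,x_{iM}$. Let $E_{i,n}$ be the average of all products of $n$ distinct ones among them, and set

$$f(x)=\mathbb E\prod_iE_{i,db_i}.$$

For constant $d$ and $M$, this posynomial has polynomial size. It is multilinear and homogeneous of degree $d$, and its coefficients sum to one. Thus $f_{\rm E}(\mathbf1)=(1-h^2)^{d/2}$, which tends to $e^{-\gamma_0^2/8}$.

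In case (a), consider the two points $x_{in}=1\pm hw_i$. At either point, each term has $d/2$ factors $1+h$ and $d/2$ factors $1-h$. Their midpoint is $\mathbf1$, so $f_{\rm env}(\mathbf1)=f_{\rm E}(\mathbf1)$.

In case (b), let $x$ be any point of the box, and write the mean of $x_{i1},\dots,x_{iM}$ as $1+hw_i$. Comparing sampling with and without replacement shows that $f(x)$ differs by at most $2^dd^2/M$ from

$$G(w)=\mathbb E\prod_i(1+hw_i)^{db_i}.$$

Choose $M$ so that this error is at most $\delta$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$,

$$G(w)\ge\mathbb Ee^{L-Z},\qquad L=dh\,(b\cdot w),\qquad Z=dh^2\sum_ib_iw_i^2\in[0,\tau].$$

The inequalities $e^t\ge1+t$ and $e^t\ge t+|t|$ give

$$G(w)-\mathbb EL\ge\max\{1-\mathbb EZ,\ \mathbb E|L|-2\tau\}.$$

If $\mathbb E|L|\ge1+2\tau$, the right-hand side is at least one. Otherwise (b) gives, for large $d$,

$$\mathbb EZ\le\tau\Big(3\delta+\frac{C(1+2\tau)}{dh}\Big)\le4\tau\delta.$$

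In both cases $f(x)\ge1-(4\tau+1)\delta+\mathbb EL$. The last term is affine in $x$ and vanishes at $\mathbf1$. Hence $f_{\rm env}(\mathbf1)\ge1-(4\tau+1)\delta$. Choosing first $\delta$, then $d$ and $h$, and finally $M$ gives the stated gap.

For the last assertion, take $\varepsilon$ so small that $\kappa<e^{\gamma_0^2/8}-\varepsilon$. Comparing the output of the algorithm with $(1-h^2)^{d/2}$ would distinguish the two cases. ■

### 5.3 *Examples*

*Example 5.4* The nonconvex term in [16, Example 5.5] is $x_1x_2x_3x_4x_5$ on $[1,100]^5$. Bound (4) is $S(100)^5\approx3.9\cdot10^4$, whereas Corollary 5.1 gives $\Gamma\le S(100)<8.3$. For a product of $1000$ variables with $\overline x_i/\underline x_i\le2$, bound (4) can exceed $10^{25}$, but $\Gamma\le S(2)<1.062$.

*Example 5.5* Suppose that all powers lie in $[-1,1]$, each variable occurs in at most $t$ terms, and $\overline x_i/\underline x_i\le\rho$. The columns of $A$ have norm at most $\sqrt t\ln\rho$, so

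$$\Gamma\le\exp\big(t(\ln\rho)^2/8\big).$$

For $t=3$ and $\rho=2$, the envelope exceeds the ET by less than 20%, whatever the degree and the numbers of variables and terms.

*Example 5.6* Let $n\ge256$ be a power of two. A Hadamard matrix of order $n$ gives a zero–one matrix of order $n-1$ whose determinant has absolute value $n^{n/2}/2^{n-1}$. Use it as the power matrix on $[1,2]^{n-1}$. Then $\Delta\ge\frac12\sqrt n\ln2>4$, and (8) gives $\ln\Gamma\ge\sqrt n/50$. By Corollary 5.1, for suitable coefficients, every term-by-term technique misses the envelope by a factor of at least $e^{\sqrt n/50}/1.062$ at some point.

*Example 5.7* The logarithm in (9) is necessary. The construction is a nonnegative version of the tree matrix used in [10,12]. Take a complete binary tree of depth $n$, with one variable in $[1,e]$ for each internal node and one term for each of the $J=2^n$ leaves. Let $p_{ji}$ be $1$ if leaf $j$ lies in the left subtree of node $i$, $0$ if it lies in the right subtree, and $1/2$ otherwise.

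Order the leaves from left to right. In any square submatrix, replace each row after the first by its difference from the preceding row. Every column then has $\ell_1$-norm at most $5/2$, so Hadamard's inequality gives $\Delta\le5/2$.

Let $\lambda=\frac12\mathbf1$ and $F(z)=2^{-n}\sum_je^{a_j\cdot(z-\lambda)}$. Averaging over the leaves, one level at a time, gives at every vertex $z$

$$F(z)=\cosh(1/4)^n\exp\Big(\frac12\sum_i\big(z_i-\tfrac12\big)\Big).$$

By Jensen's inequality, $\check F(\lambda)\ge\cosh(1/4)^n$, while $F(\lambda)=1$. Hence $\ln\Gamma\ge(\ln J)/23$, although $\Delta$ stays bounded.

### 5.4 *Some comments on the results*

The lower bound (8) also has the correct order. For the single term $x^{\bar p}$ on an interval, with $\bar p\ge1$,

$$\ln\Gamma=\bar p\ln S(e^{\Delta/\bar p})\le\min\{\Delta^2/(8\bar p),\,\Delta\}.$$

In particular, the dependence on $\bar p$ cannot be dropped.

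If each continuous domain is divided geometrically into $N$ intervals, the matrix of each cell is $A/N$. The ET is then within a factor $\exp(\gamma^2/(8N^2))$ of the envelope on every cell.

The gap $\Gamma$ is a worst case over the coefficients, so a particular posynomial may behave better. The envelope is taken over the variable domains and does not use other constraints of the problem. No lower bound is claimed when a variable with more than two values has powers of both signs.

## 6. Conclusions

Theorem 4.7 relates the quality of the ET to the subdeterminants of the scaled power matrix. For powers in $[0,1]$, it determines the logarithm of the worst-case gap to the convex envelope within a factor of order $\ln(3J)$, and this factor is unavoidable. For all real powers, it gives the computable guarantee $\exp(\gamma^2/8)$, which by Theorem 5.3 is optimal among polynomial-time techniques unless P = NP.

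When $\gamma$ is small, no convex underestimator on the same domain can improve much on the ET. When $\Delta$ is large, the entries of $A$ are bounded and (H) holds with a fixed $\bar p$, every term-by-term technique has a large worst-case gap. A substantial improvement then requires treating several terms together or partitioning the domain.
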